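# Approximating the Limiting Mean of Linear Multiple Response Learning Automata Is NP-Hard

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A linear Multiple Response learning automaton uses a separate adaptation rate for each response of a stationary environment. Economides found its limiting mean, and a test for its expediency, when the expected adaptation rate is the same for all actions. We show that neither result has a polynomial-time extension to general rates, unless P = NP. When the number of actions is part of the input and the parameters are written in binary, it is NP-hard to tell whether the best action has limiting probability near 0 or near 1. Deciding expediency is both NP-hard and coNP-hard. This holds with one penalty response, with uniformly small rates, and with Economides' condition satisfied up to an arbitrarily small relative error. The examples use some exponentially small rates and response probabilities. They also show, without any complexity assumption, that the sets of inferior actions which together defeat the best action can form any prescribed upward closed family of nonempty sets.**

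## I. Introduction

A learning automaton is judged by the actions that it selects in the long run. Its designer would therefore like to predict the limiting action probabilities from the adaptation rates and the statistics of the environment. At the least, one would like to know whether the automaton is expedient, that is, whether it does better than selecting actions at random.

For the linear reward-penalty scheme with equal parameters, the mean action probabilities obey a linear recursion, which answers both questions [8]. Oommen and Thathachar [11] characterize multiaction automata whose mean follows an ergodic Markov chain. Norman [9], [10] proves convergence in distribution for much more general models, and approximates them in a fixed environment as the step size tends to zero. Börgers, Morales and Sarin [1] study rules that improve in expectation at every step. Economides [2] introduces Multiple Response automata, in which each grade of reward or penalty has its own rate. He obtains their limiting mean and an expediency test under a balance condition that cancels the quadratic terms in the recursion for the mean.

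These results leave open whether the quadratic terms are a real obstacle. A more elaborate formula, or a larger linear system, might give at least a rough value of the limiting mean for arbitrary rates.

In this correspondence, we rule out every such method that runs in polynomial time, unless P = NP. We encode an instance of Set Cover in the response probabilities of a memoryless environment. If there is no small cover, the automaton almost always selects the best action. If there is one, it almost never does. The number of actions grows with the instance, and some parameters are exponentially small, although all have polynomially many digits. Multiple responses are essential when the actions share their rates: with one reward and one penalty, the automaton is expedient whenever the penalty probabilities are not all equal.

We know of no earlier hardness result for the limiting behavior of a single linear automaton in a stationary environment. The closest work that we know is that of Ibsen-Jensen, Chatterjee and Nowak [6], who prove hardness of fixation problems for populations on graphs. Here there is no graph, and the response to an action depends on that action alone. Type-dependent distributions of step sizes also occur in the two-type population model of [5]. We use two familiar ideas. An inferior action can capture an automaton through a run of luck [7], and long-run behavior can be found by comparing the exponential costs of rare transitions [3]. Our contribution is to make the cheapest run of luck solve a covering problem.

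## II. Multiple Response Automata and Covering Environments

The automaton has $k=m+1\ge2$ actions $a_0,\dots,a_m$. Its state $\mathbf P(t)$ is a probability vector, and distances between states are measured in the maximum norm. Let $e_i$ be the $i$th unit vector, and let $u_i$ be the uniform distribution on the actions other than $a_i$.

In state $p$, action $a_i$ is selected with probability $p_i$. It receives reward response $r$ with probability $d_i^r$, or penalty response $l$ with probability $c_i^l$. The *Q-MRL algorithm* of [2] is

$$
\begin{aligned}
\text{reward } r:&\quad p\mapsto(1-\alpha_i^r)p+\alpha_i^re_i,\\
\text{penalty } l:&\quad p\mapsto(1-\beta_i^l)p+\beta_i^lu_i .
\end{aligned}
$$

We have absorbed the common step size into the rates. All rates and response probabilities lie in $(0,1)$. Each response has a value in $[0,1]$, and small values are favorable. Rewards lie below a threshold and penalties above it. Better rewards and worse penalties have larger rates.

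We use the following theorem of Norman [9], [10]. Suppose that a Markov process on a compact metric space applies one of finitely many strict contractions, with probabilities that are Lipschitz functions of the state. Suppose also that, for any two initial states, the distance between the supports of the $t$-step distributions tends to zero. Then the process converges in distribution to a unique invariant law.

In our case, one penalty followed by a long run of rewards for $a_0$ is possible from every state, and leads arbitrarily close to $e_0$. Thus the theorem applies. From now on, $E$ and $\Pr$ refer to a state $p$ drawn from the invariant law. Put $\pi_i=E[p_i]$, and let $\mu_i$ be the mean response to $a_i$.

*Definition 1:* The automaton is *expedient* if $M_\infty<M_0$, where $M_\infty=\sum_i\pi_i\mu_i$ and $M_0=\frac1k\sum_i\mu_i$.

Write
$$A_i=\sum_r\alpha_i^rd_i^r,\qquad B_i=\sum_l\beta_i^lc_i^l,\qquad s_i=A_i+B_i .$$
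Theorem 2 of [2] states that
$$s_0=\dots=s_m\quad\Longrightarrow\quad \pi_i=\frac{1/B_i}{\sum_j1/B_j}. \tag{1}$$
Theorem 3 of [2] tests expediency by substituting (1) into Definition 1.

Next, we construct our environments. An instance of Set Cover consists of nonempty sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$ and an integer $K\ge1$. A *cover* is a set $C\subseteq\{1,\dots,m\}$ with $\bigcup_{j\in C}S_j=\{1,\dots,n\}$. Deciding whether there is a cover of size at most $K$ is NP-complete, even if every $S_j$ has three elements [4].

Let $w\ge\max(n,m,K)$ be an even integer that exceeds a sufficiently large absolute constant. Define

$$
\begin{gathered}
\theta=w^{-2},\qquad \rho=1-\theta,\qquad \kappa=w^{-5},\qquad N=w^{10},\qquad L=w^{16},\\
D=Nn(n+1),\qquad I=\frac{N^2}{2}+4N^2\sum_{r=1}^nr^2,\\
\delta=\rho^L,\qquad y_*=\rho^{D+N},\qquad \lambda_r=\kappa\rho^{D+Nr^2},\qquad \beta=\kappa\delta y_*,\\
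\tau=\rho^I\delta^{K+1/2},\qquad b=\tau/\beta,\qquad \sigma=\tau\delta,\qquad \zeta=\sigma^4 .
\end{gathered}
$$

These are rational numbers, computable in time polynomial in $w$.

The symbol $\Gamma$ denotes a factor $\exp(O(w^{13}))$, which may change from line to line. All implied constants are absolute. Since $D\le2w^{12}$, any fixed power of $w^D$ or of $\rho^{-wD}$ is at most $\Gamma$. In particular, this holds for $1/y_*$. On the other hand,
$$\delta\le e^{-w^{14}},\qquad y_*\le\rho^D\le e^{-2w^8}. \tag{2}$$
Consequently $\Gamma\delta^{1/4}\le2^{-w}$ for large $w$. Also $b/y_*\le\Gamma\delta^{1/2}\le1/2$.

All actions share the following responses. The threshold is $1-\zeta/2$.

| Response | Rate | Value |
|---|---|---|
| reward of size $r$, for $1\le r\le n$ | $1-\rho^r$ | $(n-r)\zeta$ |
| first marginal reward | $\zeta^2+\zeta^4$ | $n\zeta$ |
| second marginal reward | $\zeta^2$ | $1-\zeta$ |
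| penalty | $\beta$ | $1$ |

The rates are ordered as required, and none exceeds $1/w$. The response probabilities are specified through weights.

- For $a_0$, the reward of size 1 and the penalty both have weight 1.
- For $a_j$ with $j\ge1$, the reward of size $r\in S_j$ has weight $\lambda_r$, and the penalty has weight $b$.
- All other weights are zero.

One marginal reward is designated as the *default* response of each action. Every other response has probability $\zeta^3\omega+\zeta^4$, where $\omega$ is its weight. The default receives the remaining probability.

In the *direct environment*, the default is the first marginal reward for $a_0$ and the second for all other actions. Then
$$\mu_0\le2^{-w},\qquad \mu_j\ge1-2^{-w}\quad(j\ge1). \tag{3}$$
In the *reversed environment*, the defaults are exchanged, so that $\mu_0\ge1-2^{-w}$ and $\mu_j\le2^{-w}$ for $j\ge1$. In both environments $s_i=\zeta^2(1+O(w\zeta))$, and hence
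$$\max_is_i\le(1+2^{-w})\min_is_i. \tag{4}$$

The following picture explains the choices, although the proofs do not rely on it. To displace $a_0$, the other actions need a long run of rewards. The cheapest run uses the sizes $n,n-1,\dots,1$ in turn, and contributes a factor of about $\rho^I$ to the probability. Omitting a size is prohibitively expensive. Each participating action contributes one further factor $\delta$, when it is first selected. Thus $a_0$ is displaced at a rate of about $\rho^I\delta^{K^*}$, where $K^*$ is the size of a smallest cover. It returns at a rate of about $\tau=\rho^I\delta^{K+1/2}$.

## III. Limiting Behavior

In this section, we determine $\pi_0$ up to an error $2^{-w}$. Everything applies to both environments.

Write $y=p_0$ and $x=1-y$. Let $T_i^r$ be the update after a reward of size $r$ for $a_i$, and let $\bar T_i$ be the update after its penalty. Define

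$$
\begin{aligned}
\mathcal Lf(p)={}&y\,[f(T_0^1p)-f(p)]+y\,[f(\bar T_0p)-f(p)]\\
&+\sum_{j=1}^mp_j\Big\{\sum_{r\in S_j}\lambda_r[f(T_j^rp)-f(p)]+b\,[f(\bar T_jp)-f(p)]\Big\}.
\end{aligned}
$$

Let $\Lambda(p)$ be the sum of the coefficients of the square brackets. Since $\lambda_r\le\lambda_1=\kappa y_*$,
$$\Lambda(p)\le2y+y_*\le3. \tag{5}$$
We first show that the marginal rewards, and the extra probabilities $\zeta^4$, can be neglected.

*Lemma 1:* Every Lipschitz function $f$ on the simplex satisfies $|E[\mathcal Lf]|\le\sigma\operatorname{Lip}(f)$.

*Proof:* Assume that $\operatorname{Lip}(f)=1$, and extend $f$ to $\mathbb R^k$ with the same constant. Let $\tilde f$ be its convolution with a centered Gaussian whose coordinates are independent and have standard deviation $\sigma^2$. Then $|f-\tilde f|\le k\sigma^2$ and $\operatorname{Lip}(\tilde f)\le1$. The second partial derivatives of $\tilde f$ are bounded by $\sigma^{-2}$.

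Consider the expected change of $\tilde f$ in one step from $p$. The probabilities $\zeta^3\omega$ contribute $\zeta^3\mathcal L\tilde f(p)$, and the probabilities $\zeta^4$ contribute $O(w\zeta^4)$. Each default has probability $1-O(w\zeta^3)$ and rate $\zeta^2+O(\zeta^4)$. By Taylor's formula, the defaults contribute
$$\zeta^2\,\nabla\tilde f(p)\cdot\sum_ip_i(e_i-p)+O(w^2\sigma^{-2}\zeta^4),$$
and the sum in this expression is zero.

The expected change vanishes under the invariant law. Hence $E[\mathcal L\tilde f]=O(w^2\sigma^{-2}\zeta)=O(w^2\sigma^2)$. By (5), $|\mathcal Lf-\mathcal L\tilde f|\le6k\sigma^2$. The two errors together are at most $\sigma$. □

Next, we assign a cost to each set of actions. For $C\subseteq\{1,\dots,m\}$ and $-N\le v\le D$, put
$$S(C)=\{n+1\}\cup\bigcup_{j\in C}S_j,\qquad \xi_C(v)=\min_{r\in S(C)}\Big(\frac vr+Nr\Big),\qquad I_C=\int_{-N}^D\xi_C(v)\,dv.$$
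The auxiliary size $n+1$ keeps the minimum finite. It also gives $1\le1+\xi_C\le2D$.

*Lemma 2:* For every $C$, we have $I_C\ge I$. If $C$ is not a cover, then $I_C\ge I+(K+1)L$.

*Proof:* For positive integers $r$ and $s$,
$$\Big(\frac vs+Ns\Big)-\Big(\frac vr+Nr\Big)=(s-r)\Big(N-\frac v{rs}\Big). \tag{6}$$
Thus, among all positive integers, $r$ is a minimizer on $[Nr(r-1),Nr(r+1)]$, and 1 is also a minimizer on $[-N,0]$. The integrals of the minimum over these intervals are $4N^2r^2$ and $N^2/2$, respectively. Their sum over $[-N,D]$ is $I$.

Suppose that some $r\le n$ is missing from $S(C)$, and let $|v-Nr^2|\le N/2$. For $s>r$, expression (6) is at least
$$N\frac{r-1/2}{r(r+1)}\ge\frac N{4r}.$$
For $s<r$, it is at least $N(r-1/2)/(r(r-1))\ge N/r$. Therefore
$$I_C-I\ge\frac{N^2}{4n}\ge\frac{w^{19}}4\ge(K+1)L. \qquad\square$$

We can now bound the effect of all runs of luck at once, by a single drift inequality.

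*Theorem 1:* In either covering environment, if there is no cover of size at most $K$, then $\pi_0\ge1-2^{-w}$.

*Proof:* Let $v(y)=D-\log_\rho y$ for $y\ge y_*$, and let $v(y)=-N$ for $y\le y_*$. Define
$$U_C(y)=\rho^{\int_{-N}^{v(y)}(1+\xi_C(u))\,du}.$$
This function equals 1 for $y\le y_*$. It is nonincreasing in $y$ and nondecreasing in $C$. The bounds on $1+\xi_C$ give

$$
\begin{aligned}
U_C(y')&\le(y/y')\,U_C(y)&&(y_*\le y\le y'\le1),\\
U_C(y)&\le(y'/y)^{2D}\,U_C(y')&&(0<y\le y'\le1).
\end{aligned}\tag{7}
$$

Let $r\in S(C)$, $y>y_*$ and $v=v(y)$. Replacing $y$ by $\rho^ry$ removes from the integral an interval of length at most $r$. On that interval the integrand is at most $1+v/r+Nr$. Since $y=\rho^{D-v}$ and $\rho^{-r}\le2$, we obtain
$$\lambda_rU_C(\rho^ry)\le\kappa\rho^{D-v-r}U_C(y)\le2\kappa y\,U_C(y). \tag{8}$$

Now define, with sums over all subsets of $\{1,\dots,m\}$,
$$F_C(p)=U_C(y)\prod_{j\in C}(p_j+\delta),\qquad \Phi=\sum_CF_C,\qquad W=\sum_C\delta^{|C|}U_C(1/2).$$
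Every $C$ either has at least $K+1$ elements or is not a cover. By (7) and Lemma 2,
$$W\le2^{2D}\sum_C\delta^{|C|}\rho^{I_C}\le2^{2D+m}\rho^I\delta^{K+1}\le\Gamma\tau\delta^{1/2}. \tag{9}$$
We claim that
$$\mathcal L\Phi(p)\le W\qquad\text{whenever }y>y_*. \tag{10}$$
There are three kinds of terms.

*Rewards of $a_0$.* If $y\le1/2$, the new value of $y$ is at least $(1+\theta)y$, and no other coordinate increases. By (7), $\Phi(T_0^1p)\le(1-\theta/2)\Phi(p)$. If $y>1/2$, we use
$$\prod_{j\in C}(\rho p_j+\delta)\le\rho\prod_{j\in C}(p_j+\delta)+\theta\delta^{|C|},$$
which follows by expanding the products. It gives $\Phi(T_0^1p)\le\rho\Phi(p)+\theta W$. In both cases, the contribution to $\mathcal L\Phi$ is at most $W-\theta y\Phi/2$.

*Rewards of the other actions.* Let $r\in S_j$. After the update, the factor $p_j+\delta$ is at most 2, and the other factors $p_i+\delta$ have not increased. By (8),
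$$p_j\lambda_rF_C(T_j^rp)\le2\lambda_rU_{C\cup\{j\}}(\rho^ry)\prod_{i\in C\cup\{j\}}(p_i+\delta)\le4\kappa yF_{C\cup\{j\}}(p).$$
Each set containing $j$ occurs twice as $C\cup\{j\}$. Summing over $C$, $j$ and $r$, the contribution is at most $8\kappa w^2y\Phi$.

*Penalties.* Their coefficients sum to at most 1. A penalty increases each coordinate by at most $\beta$, and leaves the zeroth coordinate at least $(1-\beta)y$. By (7), it multiplies each $F_C$ by at most
$$(1+\beta/\delta)^m(1-\beta)^{-2D}\le e^{(w+4D\delta)\kappa y_*}\le1+4w\kappa y_*.$$
The contribution is therefore at most $4w\kappa y\Phi$.

Since $8\kappa w^2+4w\kappa\le\theta/2$, inequality (10) follows.

The coordinate $y$ itself satisfies

$$
\begin{aligned}
\mathcal Ly&=\theta xy-\beta y^2-y\sum_{j\ge1}p_j\sum_{r\in S_j}\lambda_r(1-\rho^r)+\tau x\Big(\frac1m-y\Big)\\
&\ge\frac\theta2xy-\beta y^2+\frac{\tau x}m ,
\end{aligned}\tag{11}
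$$

because $n\kappa+\tau\le\theta/2$. As $\beta\le\theta/4$, this gives $\mathcal Ly\ge\tau/(2m)$ for $y\le1/2$.

Let $\Psi=\min(2-y,2\Phi)$, and let $Z$ be the set where $2-y\le2\Phi$. If $y\le y_*$, then $\Phi\ge F_\emptyset=1$. If $y>1/2$, then (7) and (2) give $\Phi\le2y_*3^m<1/2$. Hence
$$\{y\le y_*\}\subseteq Z\subseteq\{y\le1/2\}.$$
If $\Psi\le f$ everywhere, with equality at $p$, then $\mathcal L\Psi(p)\le\mathcal Lf(p)$. It follows that $\mathcal L\Psi\le-\tau/(2m)$ on $Z$, and that $\mathcal L\Psi\le2W$ outside $Z$.

Each $U_C$ has Lipschitz constant at most $2D/y_*$, so $\operatorname{Lip}(\Psi)\le\Gamma$. Lemma 1 and (9) yield
$$\Pr(y\le y_*)\le\Pr(Z)\le\frac{2m}\tau(2W+\Gamma\sigma)\le\Gamma\delta^{1/2}.$$
Finally, Lemma 1 and (11) give $E[xy]\le2(\beta+\sigma)/\theta\le\Gamma\delta$. Thus
$$1-\pi_0=E[x]\le\Pr(y\le y_*)+E[xy]/y_*\le\Gamma\delta^{1/2}\le2^{-w}. \qquad\square$$

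For the converse, it is enough to follow one run of rewards.

*Theorem 2:* In either covering environment, if there is a cover of size at most $K$, then $\pi_0\le2^{-w}$.

*Proof:* Form a sequence of sizes $r_1,\dots,r_J$ by taking $2N$ copies of each of $n,n-1,\dots,1$, in this order, followed by $2D$ further copies of 1. Put $z_h=r_1+\dots+r_h$, with $z_0=0$. Then $J\le3D$ and $z_J=3D$.

For each size, fix a member of the cover whose set contains it. Let $j_h$ be the member fixed for $r_h$. The sequence $j_1,\dots,j_J$ takes at most $K$ values, and consists of at most $n$ constant blocks.

For $0\le h\le J$, let $G_h$ be the set of states satisfying
$$y\le\rho^{z_h},\qquad p_j\ge\rho^{z_h}\beta/m\quad(1\le j\le m),\qquad p_{j_i}\ge\theta\rho^{z_h-z_i}\quad(1\le i\le h).$$
The map $\bar T_0$ sends every state into $G_0$, and $T_{j_h}^{r_h}$ sends $G_{h-1}$ into $G_h$. On $G_{h-1}$ we have $p_{j_h}\ge g_h$, where

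$$
g_h=\begin{cases}
\beta\rho^{3D}/m&\text{if }j_h\text{ has not appeared before},\\
\theta&\text{if }h>1\text{ and }j_h=j_{h-1},\\
\theta\rho^{3D}&\text{otherwise}.
\end{cases}
$$

Consequently,
$$\prod_{h=1}^Jg_h\ge\theta^J\rho^{3Dn}(\beta/m)^K\ge\delta^K/\Gamma. \tag{12}$$

Let $\ell=\beta\rho^{3D}/(2m)$, and define
$$f_h(p)=y\,\max\{0,\;1-\operatorname{dist}(p,G_h)/\ell\}.$$
Then $\operatorname{Lip}(f_h)\le2/\ell\le\Gamma/\delta$, so Lemma 1 gives $|E[\mathcal Lf_h]|\le\Gamma\tau$. For $h\ge1$, we have three facts.

- Updates do not increase distances, so $f_h(T_{j_h}^{r_h}p)\ge\rho^{r_h}f_{h-1}(p)\ge f_{h-1}(p)/2$.
- Where $f_{h-1}>0$, we have $p_{j_h}\ge g_h-\ell\ge g_h/2$.
- Where $f_h>0$, we have $y<2\rho^{z_h}$. By (5), $\Lambda(p)$ is then at most $\Lambda_h=5\max(\rho^{z_{h-1}},y_*)$.

Keeping only one of the positive terms in $\mathcal Lf_h$, we obtain
$$\mathcal Lf_h\ge\tfrac14g_h\lambda_{r_h}f_{h-1}-\Lambda_hf_h.$$
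Similarly, the penalty of $a_0$ gives $\mathcal Lf_0\ge y^2/2-3f_0$. Put $q_h=g_h\lambda_{r_h}/(4\Lambda_h)\le1$. Taking expectations and using $1/\Lambda_h\le1/y_*\le\Gamma$, we get
$$E[f_0]\ge E[y^2]/6-\Gamma\tau,\qquad E[f_h]\ge q_hE[f_{h-1}]-\Gamma\tau,$$
uniformly in $h$. Iteration gives
$$E[f_J]\ge\tfrac16E[y^2]\prod_{h=1}^Jq_h-\Gamma\tau. \tag{13}$$

We have $q_h=(\kappa g_h/20)\rho^{\gamma_h}$, where $\gamma_h=Nr_h^2+\max(D-z_{h-1},-N)$. The block of $2N$ copies of $r$ starts with $D-z_{h-1}=Nr(r+1)$. Its contribution to $\sum_h\gamma_h$ is
$$\sum_{i=0}^{2N-1}\big(Nr^2+Nr(r+1)-ir\big)=4N^2r^2+Nr.$$
The last $2D$ terms contribute $N(N+1)/2$. Hence $\sum_h\gamma_h=I+(D+N)/2$, and (12) gives
$$\prod_{h=1}^Jq_h\ge\rho^I\delta^K/\Gamma=\tau\delta^{-1/2}/\Gamma. \tag{14}$$

It remains to bound $E[f_J]$ from above. Let $y_1=2\rho^{3D}$ and $\varphi=\min(y,y_1)$. By (2) and $Nn^2\le D$, we have $y_1\le\theta\lambda_n/4$.

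If $y\ge y_1$, then $\varphi$ is at its maximum, so $\mathcal L\varphi\le0$. Suppose that $y<y_1$. Rewards of $a_0$ contribute at most $yy_1$ to $\mathcal L\varphi$, and penalties contribute at most $b\beta=\tau$. Since every $S_j$ is nonempty and $x\ge1/2$, the other rewards contribute at most $-\theta\lambda_ny/2\le-2yy_1$. Thus, at every state,
$$\mathcal L\varphi\le\tau-y_1\,y\,\mathbf 1\{y<y_1\}\le\tau-y_1f_J.$$
By Lemma 1, $E[f_J]\le(\tau+\sigma)/y_1\le\Gamma\tau$. Together with (13) and (14), this gives $E[y^2]\le\Gamma\delta^{1/2}$. Therefore $\pi_0\le\Gamma\delta^{1/4}\le2^{-w}$. □

## IV. Complexity of the Norms of Behavior

In this section, we draw the consequences for the limiting mean and for expediency. An *input* is a Q-MRL automaton together with a stationary environment. The number of actions is unrestricted, and all parameters are fractions written in binary.

*Theorem 3:* Fix $0<\epsilon<1/2$.

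(a) It is NP-hard to distinguish inputs with $\pi_0\le\epsilon$ from inputs with $\pi_0\ge1-\epsilon$, where $a_0$ is the unique best action. It is also NP-hard to distinguish $M_\infty\ge1-\epsilon$ from $M_\infty\le\epsilon$.

(b) Deciding expediency is both NP-hard and coNP-hard under polynomial-time many-one reductions.

Both statements hold for inputs with one penalty response, all rates at most $\epsilon$, and $\max_is_i\le(1+\epsilon)\min_is_i$. In addition, one may require either that all actions share the same rates and response values, or that each action has only five reward responses.

*Proof:* Given an instance of Set Cover, take the least admissible $w\ge2/\epsilon$. The construction of Section II takes polynomial time. It has one penalty response, common rates and values, and rates at most $1/w$. It also satisfies (4).

Consider the direct environment. If a cover of size at most $K$ exists, Theorem 2 and (3) give $\pi_0\le2^{-w}$ and $M_\infty\ge1-2^{1-w}$. Otherwise, Theorem 1 and (3) give $\pi_0\ge1-2^{-w}$ and $M_\infty\le2^{1-w}$. This proves (a).

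In the reversed environment, the two conclusions about $M_\infty$ are exchanged. In both environments,
$$2^{1-w}<\frac1{2k}\le M_0\le1-\frac1{2k}<1-2^{1-w}.$$
Thus the automaton is expedient in the reversed environment exactly when a small cover exists. It is expedient in the direct environment exactly when none exists. This proves (b).

For the version with five reward responses, start with three-element sets. For each action, keep only three of the $n$ reward sizes, including all those of positive weight. Transfer the probabilities of the deleted responses to the default. The operator $\mathcal L$ is unchanged, and Lemma 1, (3) and (4) hold as before. □

Thus, unless P = NP, no polynomial-time procedure approximates the limiting mean within any fixed error below $1/2$. This includes every procedure that constructs a finite Markov chain in polynomial time and solves its equilibrium equations. Moreover, unless NP = coNP, neither expediency nor its failure always has a short, efficiently checkable certificate.

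The construction also has a consequence that needs no complexity assumption. For a nonempty set $C\subseteq\{1,\dots,m\}$, let $\pi_0(C)$ be the limiting probability of $a_0$ when the automaton is run on $a_0$ and the actions indexed by $C$. The rates and response distributions of these actions stay the same.

*Theorem 4:* Let $\mathcal F$ be a family of nonempty subsets of $\{1,\dots,m\}$ that is closed under taking supersets, and let $0<\epsilon<1/2$. There are common rates, all at most $\epsilon$, and an environment with $\mu_0\le\epsilon$ and $\mu_j\ge1-\epsilon$ for $j\ge1$, such that for every nonempty $C$,
$$\pi_0(C)\le\epsilon\quad\text{if }C\in\mathcal F,\qquad \pi_0(C)\ge1-\epsilon\quad\text{if }C\notin\mathcal F.$$

*Proof:* As elements to be covered, take the subsets $V\subseteq\{1,\dots,m\}$ that are not in $\mathcal F$. Let $S_j$ consist of those $V$ with $j\notin V$. Each $S_j$ is nonempty, since it contains $V=\emptyset$. A set $C$ is a cover exactly when it is contained in no such $V$, that is, exactly when $C\in\mathcal F$.

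Take $K=m$ and a large $w$, and use the direct environment. Once $n$, $K$ and $w$ are fixed, the rates and the response distribution of an action do not depend on which other actions are present. We may therefore apply Theorems 1 and 2 to each subfamily $(S_j)_{j\in C}$. □

For example, the automaton can be nearly optimal against every proper subset of the inferior actions, and yet almost never select the best action when all of them are offered.

Finally, we record two cases in which the difficulty disappears. The second is classical for $\alpha=\beta$ [8].

*Proposition 1:*

(a) For any Q-MRL automaton, let $\pi^*$ be the vector given by the formula in (1), and let $\Delta=\max_{i,j}|s_i-s_j|$. Then $\|\pi-\pi^*\|_1\le2\Delta/\min_iB_i$.

(b) Suppose that all actions share one reward response, of rate $\alpha$, and one penalty response, of rate $\beta$. For any $\alpha,\beta\in(0,1)$, the automaton is expedient unless all penalty probabilities are equal.

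*Proof:* The expected change of $p_i$ vanishes under the invariant law, so
$$\Big(A_i-\frac{B_i}m\Big)\pi_i+\frac1m\sum_jB_j\pi_j=E\Big[p_i\sum_js_jp_j\Big]. \tag{15}$$
In particular, every $\pi_i$ is positive. Rearranging gives
$$\pi_i=\frac{\sum_jB_j\pi_j}{kB_i}+\frac m{kB_i}\sum_j(s_i-s_j)E[p_ip_j].$$
The first terms form a multiple of $\pi^*$. The second terms form a vector of $\ell_1$ norm at most $\Delta/\min_iB_i$. Since $\pi$ and $\pi^*$ both sum to 1, (a) follows.

For (b), let $c_i$ be the penalty probabilities and $\bar c$ their average. Put $\nu_i=\bar c-c_i$ and $Y=\sum_i\nu_ip_i$. Multiplying (15) by $\nu_i$ and summing, we obtain
$$\frac km\beta\bar c\,E[Y]=\Big(\alpha+\frac\beta m\Big)\sum_i\nu_i^2\pi_i-(\alpha-\beta)E[Y^2].$$
Since $Y^2\le\sum_i\nu_i^2p_i$, the right side is positive unless all $\nu_i$ vanish. The inequality $E[Y]>0$ is equivalent to expediency. □

Thus, formula (1) tolerates errors in the balance condition that are small compared with the least expected penalty rate. Theorem 3 shows that errors which are only small compared with the total expected rates already permit NP-hard behavior.

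## V. Conclusion

We have shown that the limiting mean formula and the expediency test for linear Multiple Response automata have no polynomial-time extension to general rates, unless P = NP. Even distinguishing almost the best performance from almost the worst is NP-hard. The cause is that inferior actions with different grades of reward can cooperate in displacing the best action, and their cheapest cooperation is a minimum cover. Our reduction needs a growing number of actions and exponentially small parameters. We leave open the complexity when the number of actions is fixed, and when all rates and response probabilities are at least inverse polynomial in the input length.
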